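\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}

\title{How Small Can the Radius of a Connected Random Geometric Graph Be on an Unbounded Domain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a Poisson sample of mean size $n$ from a density proportional to $e^{-\psi(|x|)}$ on $\R^d$, where $d\geq2$ and $\psi'$ is regularly varying with index greater than $-1$. For superexponential tails, the random geometric graph is known to become connected at a radius of order $\sigma_n\log\log n$, where $\sigma_n=1/\psi'(\psi^{\leftarrow}(\log n))$. We determine how far this threshold can move without radial symmetry. If the log-density may differ from $-\psi$ by $\Delta(\psi)+O(1)$, with $\Delta\geq1$ regularly varying and sublinear, then the smallest radius at which some such density gives a connected graph with high probability is asymptotic to $(d-1)\sigma_n\log(\log n/\Delta(\log n))$. Below it, every such density gives a disconnected graph along a subsequence. The bound is attained by smooth densities built from trees, and the factor $\log\log n$ can be replaced by any divergent sequence without changing the logarithmic asymptotics of the density. We also find the limit when the tail is unrestricted. A non-increasing sequence $r_n\leq1$, bounded below by a negative power of $\log n$, connects the graph for some density of unbounded support if and only if $\sum r_n/n=\infty$. For radial densities, and for log-concave ones, the criterion is $\sum r_n/(n\log\log n)=\infty$.
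\end{abstract}

\section{Introduction}

Spectral clustering of a point cloud often starts by joining the points at distance less than some radius $r_n$. If the resulting graph is disconnected, then $0$ is a multiple eigenvalue of its Laplacian, and the corresponding eigenvectors only label the components. Connectivity is therefore a standard requirement on $r_n$, in practice and in consistency theorems (\cite{tutorial,variational}). On an unbounded domain it is a severe one, because of the outliers in the tail.

De Kergorlay \cite{source} asked which sampling densities on $\R^d$ can meet this requirement. For radial densities $Ce^{-\psi(|x|)}$ of superexponential decay, Theorem~4.3 of \cite{source} places the threshold at the order
\begin{equation}\label{eq:tau}
\tau_n:=\sigma_n\log\log n,\qquad \sigma_n:=\frac{1}{\psi'(\psi^{\leftarrow}(\log n))}.
\end{equation}
Here $\sigma_n$ is the distance over which the density drops by a factor $e$ at the edge of the sample. From this it is deduced in \cite{source} that the factor $\log\log n$ in a theorem of Owada and Adler \cite{OA} cannot be removed.

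This work has two aims. The first is to decide whether (\ref{eq:tau}) is imposed by the decay of the tail. It is not. There are smooth densities with $\log q(x)\sim-|x|^2/2$ whose graphs are connected at radius $w_n/\sqrt{\log n}$, for any prescribed $w_n\to\infty$. We prove a lower bound which applies to every density close to a radial one on the logarithmic scale, with no assumption of smoothness or shape, and we construct densities which attain it, including the constant.

The second aim is to find the smallest radii that \emph{any} density of unbounded support allows. For non-increasing radii bounded below by a negative power of $\log n$, the answer is a series test. The test for radial or log-concave densities differs from the general one by exactly the factor $\log\log n$.

\section{Extremes of Point Processes and Connectivity}

The connectivity threshold is the longest edge of the minimal spanning tree of the sample. For uniform samples in bounded domains it is known very precisely (\cite{Pen97,PenBook,PY}). On $\R^d$, Penrose \cite{Pen98} found its Gumbel limit for the standard Gaussian, with leading term $(d-1)\tau_n$; see also \cite{BBSW}. Gupta and Iyer \cite{GI} obtained the same leading term, and a Gumbel limit, for the largest nearest neighbour distance when $\psi(z)=\lambda z^v$. The results of \cite{source} give the order of the threshold for regularly varying $\psi$ of index greater than $1$. All of these works on $\R^d$ concern radial densities. So does \cite{OA}, where the symmetry is described as a technical convenience.

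The closest work without symmetry is that of Hsing and Rootz\'en \cite{HR}. They prove Gumbel limits for planar densities with convex level curves, under several conditions on the first two derivatives of $\log q$. For the smooth homogeneous exponents that they treat, which include correlated Gaussians, the factor $\log\log n$ appears again. Theorem~\ref{thm:convex} below shows that, for the tails considered here, convexity of the superlevel sets forces this factor in every dimension $d\geq2$. We know of no earlier sharp bound over densities of unrestricted shape.

We borrow two ideas. One is to fill a central core with occupied cubes, as in \cite{crackle,OA,source}. The other is to prove connectivity by joining each vertex to one which precedes it in a suitable order. In \cite{Pen98} and \cite[Theorem 3]{HR} the order is the distance from the origin. Ours is ancestry in a tree, and we sum over the levels of the tree as in a chaining argument.

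\begin{table}[ht]
\caption{Notation}
\begin{tabularx}{\textwidth}{@{}lX@{}}
\toprule
$q$, $\nu$ & A probability density on $\R^d$, $d\geq2$, and its measure\\
$\ell$ & $\log n$\\
$B(x,r)$, $|A|$, $\omega_d$ & Open ball, volume of $A$, volume of the unit ball\\
$\Psi(x)$ & $\psi(|x|)$, the height of $x$\\
$R(t)$, $\sigma(t)$ & $\psi^\leftarrow(t)$ and its derivative, so that $\sigma_n=\sigma(\ell)$\\
$\Lambda(t)$ & $\log(t/\Delta(t))$\\
$H(t)$ & $(d-1)\log t+2\Delta(t)$\\
$f\lesssim g$, $f\asymp g$ & $f=O(g)$; both $f=O(g)$ and $g=O(f)$\\
$f=\omega(g)$ & $f/g\to\infty$\\
w.h.p. & With probability tending to $1$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Setting}

\subsection{Random geometric graphs}

Fix $d\geq2$. Let $\Pn$ be a Poisson process of intensity $nq$. The graph $G(\Pn,r)$ has vertex set $\Pn$, and its edges are the pairs at distance less than $r$. The density $q$ never depends on $n$.

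\begin{defn}
A positive sequence $(r_n)$ \textbf{connects} $q$ if $G(\Pn,r_n)$ is connected w.h.p. It \textbf{fails} for $q$ if
$$\liminf_{n\to\infty}\mathbb P\big(G(\Pn,r_n)\text{ is connected}\big)=0.$$
\end{defn}

The first property is preserved when the radii increase, and the second when they decrease. For a non-increasing sequence we write $r(t):=r_{\lceil e^t\rceil}$, so that $r(\ell)=r_n$. The series $\sum r_n/n$ and $\sum r_n/(n\log\log n)$ converge if and only if $\int^\infty r(t)\,dt$ and $\int^\infty r(t)\,dt/\log t$ do, respectively.

\subsection{Regularly varying functions}

A positive measurable function $f$ belongs to $RV_\alpha$ if $f(\lambda t)/f(t)\to\lambda^\alpha$ as $t\to\infty$, for each $\lambda>0$. We use the following facts from \cite[Chapter 1]{BGT}. The convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$. There is a constant $C$ such that $f(\lambda t)\leq 2\lambda^Cf(t)$ for all $\lambda\geq1$ and all large $t$ (Potter's bound). Finally, $\log f(t)/\log t\to\alpha$.

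Throughout, $\psi$ is an increasing $C^1$ bijection of $[0,\infty)$, with $\psi'>0$ on $(0,\infty)$ and $\psi'\in RV_{v-1}$ for some $v>0$. Up to a change on a bounded interval, this covers the light tails in all three decay regimes of \cite{source}. Let $R:=\psi^\leftarrow$ be the inverse of $\psi$ and let $\sigma:=R'$. By Karamata's theorem,
\begin{equation}\label{eq:RV}
R\in RV_{1/v},\qquad \sigma\in RV_{1/v-1},\qquad R(t)\sim vt\sigma(t).
\end{equation}
We call $\Psi(x):=\psi(|x|)$ the \emph{height} of $x$. The points of height in $[s,s+ds]$ have volume
\begin{equation}\label{eq:polar}
d\omega_dR(s)^{d-1}\sigma(s)\,ds\asymp s^{d-1}\sigma(s)^d\,ds\qquad(s\to\infty).
\end{equation}
If $\Psi(z)=t\to\infty$ and $s=o(t)$, uniform convergence gives
\begin{equation}\label{eq:local}
|\Psi(x)-t|\leq(1+o(1))s\quad\text{whenever }|x-z|\leq s\sigma(t).
\end{equation}

\subsection{Densities without symmetry}

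\begin{defn}
A \textbf{tolerance} is a continuous function $\Delta:[0,\infty)\to[1,\infty)$ such that $\Delta(t)=o(t)$ and $\Delta\in RV_\theta$ for some $\theta\in[0,1]$. The class $\Q(\Delta)$ consists of the probability densities $q$ for which there is a constant $C$ with
$$|\log q(x)+\Psi(x)|\leq\Delta(\Psi(x))+C\quad\text{for all }x\in\R^d.$$
\end{defn}

We also use the notation $\Q(\Delta)$ when $\Delta(t)=1+\eta t$. A density is \emph{quasi-concave} if all the sets $\{q>\lambda\}$ are convex. Log-concave densities are quasi-concave. Smooth means $C^\infty$.

\section{Outline of the results}

For a tolerance $\Delta$, put
$$
\tau_n^-:=(d-1)\,\sigma_n\log\frac{\log n}{\Delta(\log n)},\qquad
\tau_n^+:=\sigma_n\big((d-1)\log\log n+2\Delta(\log n)\big).
$$
Our main result identifies $\tau_n^-$ as the smallest threshold in $\Q(\Delta)$.

\begin{thm}[Smallest threshold]\label{thm:small}
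Let $\Delta$ be a tolerance.
\begin{itemize}
\item[(i)] If $r_n\leq(1-\eps)\tau_n^-$ for some $\eps>0$ and all large $n$, then $(r_n)$ fails for every $q\in\Q(\Delta)$.
\item[(ii)] There is a smooth $q\in\Q(\Delta)$ which is connected by $r_n=(1+\eps)\tau_n^-$ for every $\eps>0$.
\end{itemize}
\end{thm}

For example, let $0\leq\theta<1$. Among the densities with $\log q(x)=-|x|^2/2+O(1+|x|^{2\theta})$, the smallest threshold is
$$(1-\theta)(d-1)\frac{\log\log n}{\sqrt{2\log n}},$$
which is $1-\theta$ times that of the Gaussian. Part (i) gives disconnection along a subsequence, and in general this cannot be strengthened to all large $n$ (Remark~\ref{rem:subseq}).

As $\Delta$ approaches linear growth, the factor $\log\log n$ disappears.

\begin{thm}[Removing the iterated logarithm]\label{thm:nologlog}
\leavevmode
\begin{itemize}
\item[(i)] For each sequence $r_n=\omega(\sigma_n)$, there is a smooth positive density which is connected by $(r_n)$ and satisfies $-\log q(x)\sim\Psi(x)$ as $|x|\to\infty$.
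\item[(ii)] For each $\eta\in(0,1)$, there is a single smooth density with $|\log q+\Psi|\leq\eta\Psi+O(1)$ which is connected by every sequence $r_n=\omega(\sigma_n)$.
\item[(iii)] If $-\log q(x)\asymp\Psi(x)$ as $|x|\to\infty$ and a non-increasing sequence $(r_n)$ connects $q$, then $r_n=\omega(\sigma_n)$.
\end{itemize}
\end{thm}

The condition $r_n=\omega(\sigma_n)$ is the one proposed in \cite{OA} for contractibility of the union of balls around the sample. It was ruled out in \cite{source} on the ground that the graph is disconnected. Theorem~\ref{thm:nologlog} shows that this obstruction depends on the shape of the density. The effect can be qualitative. If $\psi(z)=z\log\log z$ for large $z$, then $\tau_n\to\infty$ and $\sigma_n\to0$. Every bounded sequence then fails for the radial density, while a density with the same logarithmic asymptotics is connected by a sequence tending to $0$.

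We also determine the other end of the range of thresholds in $\Q(\Delta)$.

\begin{thm}[Largest threshold]\label{thm:large}
Let $\Delta$ be a tolerance.
\begin{itemize}
\item[(i)] For every $\eps>0$, the sequence $r_n=(1+\eps)\tau_n^+$ connects every $q\in\Q(\Delta)$.
\item[(ii)] There is a radial $q\in\Q(\Delta)$ for which $r_n=(1-\eps)\tau_n^+$ fails for every $\eps\in(0,1)$.
\end{itemize}
\end{thm}

Hence all densities of $\Q(\Delta)$ share the threshold $(d-1)\tau_n$ exactly when $\Delta(t)=o(\log t)$. The lower bound is much more robust than the upper bound, since it survives every slowly varying tolerance. With convex superlevel sets it survives any error $o(\Psi)$.

\begin{thm}[Convex superlevel sets]\label{thm:convex}
Suppose that $q$ is quasi-concave and $-\log q(x)\sim\Psi(x)$ as $|x|\to\infty$. Then $r_n=(1-\eps)(d-1)\tau_n$ fails for $q$, for every $\eps\in(0,1)$.
\end{thm}

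The last theorem makes no reference to $\psi$.

\begin{thm}[Unrestricted tails]\label{thm:series}
Let $r_n\leq1$ be non-increasing, and suppose that $r_n\geq(\log n)^{-A}$ for some $A>0$ and all large $n$.
\begin{itemize}
\item[(i)] The sequence connects some density of unbounded support if and only if
$$\sum_n\frac{r_n}{n}=\infty.$$
In that case the density can be chosen smooth and positive on $\R^d$.
\item[(ii)] The sequence connects some radial or quasi-concave density of unbounded support if and only if
$$\sum_{n\geq3}\frac{r_n}{n\log\log n}=\infty.$$
In that case the density can be chosen radial, log-concave and positive on $\R^d$.
\end{itemize}
The two ``only if'' statements hold without the lower bound on $r_n$.
\end{thm}

For instance, $r_n=1/\log n$ connects a radial density on $\R^d$. The sequence $1/(\log n\log\log n)$ connects a smooth positive density, but no radial or log-concave density of unbounded support. The sequence $1/(\log n\,(\log\log n)^2)$ connects no density of unbounded support.

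The following picture guides the proofs. Regard $\log n$ as time, so that the region occupied by the sample grows. A piece of its boundary which advances at speed $s$ has an isolated vertex ahead of it with probability about $e^{-r/s}$. A sphere consists of about $(\log n)^{d-1}$ independent pieces, all of speed $\sigma_n$, which leads to $r\approx(d-1)\tau_n$. Our densities advance at that speed only along about $(\log n/\Delta(\log n))^{d-1}$ rays. The space between the rays is filled later by dyadic trees, whose branches are numerous but short, and so can grow slowly. The lower bound says that no density in $\Q(\Delta)$ can manage with substantially fewer fast pieces.

\section{Disconnected Regimes}

\subsection{Isolated vertices}

By the Mecke formula (\cite{LP}), the expected number of isolated vertices of $G(\Pn,r)$ is
$$I(n,r):=\int_{\R^d}n\,e^{-n\nu(B(x,r))}q(x)\,dx.$$
A graph with an isolated vertex is disconnected unless it has exactly one vertex, which has probability $ne^{-n}$.

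\begin{lemma}\label{lem:isolated}
There is $c_d>0$ such that, for all $q$, $n$ and $r$,
$$\mathbb P\big(G(\Pn,r)\text{ is connected}\big)\leq e^{-c_dI(n,r)}+ne^{-n}.$$
\end{lemma}
\begin{proof}
Tile $\R^d$ by cubes of diameter $r/2$. Each cube contains at most one isolated vertex, and whether it does depends only on the points within distance $r$ of it. Colour the cubes with a number of colours depending only on $d$, so that distinct cubes of one colour are more than $2r$ apart. For some colour, the events that a cube contains an isolated vertex have probabilities summing to at least $c_dI(n,r)$. These events are independent, so none of them occurs with probability at most $e^{-c_dI(n,r)}$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $t,u\geq0$ and $n=\lceil e^t\rceil$. Let $U\subset U'$ be Borel sets with $U+B(0,r)\subset U'$, $\nu(U')\leq e^{-t}$ and $\nu(U)\geq e^{-t-u}$. With probability at least $e^{-u-2}$, the set $U'$ contains exactly one point of $\Pn$ and this point lies in $U$. Such a point is isolated in $G(\Pn,r)$.
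\end{lemma}
\begin{proof}
The probability is $n\nu(U)e^{-n\nu(U')}$, and $e^t\leq n\leq2e^t$.
\end{proof}

\subsection{Arbitrary densities}

For $t>0$, let $Q(t)$ be the least number such that $\nu(|x|>Q(t))=e^{-t}$.

\begin{prop}\label{prop:speed}
Suppose that a non-increasing sequence $(r_n)$ connects $q$, and fix $u>0$. Then $Q(t+u)-Q(t)<r(t)$ for all large $t$.
\end{prop}
\begin{proof}
If the inequality is false at $t$, apply Lemma~\ref{lem:gap} to $U=\{|x|>Q(t+u)\}$ and $U'=\{|x|>Q(t)\}$. For $n=\lceil e^t\rceil$, the graph $G(\Pn,r_n)$ is then disconnected with probability at least $e^{-u-2}-ne^{-n}$. This cannot happen for arbitrarily large $t$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:series}(i)]
Take $u=1$ and sum over integers $t$. If $\int^\infty r(t)\,dt<\infty$, then $Q$ is bounded, and so is the support of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nologlog}(iii)]
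By (\ref{eq:polar}) we have $-\log\nu(\Psi>s)\asymp s$, so $Q(t)\asymp R(t)$. Since $R\in RV_{1/v}$, there is a constant $b>1$ with $Q(bt)-Q(t)\geq R(t)$ for large $t$. For each fixed $u$, Proposition~\ref{prop:speed} bounds the left side by $\lceil bt/u\rceil r(t)$ for large $t$. By (\ref{eq:RV}), $\liminf r(t)/\sigma(t)\geq uv/b$, and $u$ is arbitrary.
\end{proof}

\subsection{Densities within a tolerance}

\begin{proof}[Proof of Theorem~\ref{thm:small}(i)]
Fix $q\in\Q(\Delta)$ and $\eps\in(0,1)$, and let $L\to\infty$. Write $\sigma=\sigma(L)$ and $\Lambda=\Lambda(L)$, so that $\Lambda\to\infty$. Put
$$W:=\Lambda^2\Delta(L),\qquad K:=(1-\eps/2)(d-1)\Lambda,\qquad u:=(1-\eps/4)(d-1)\Lambda.$$
Then $W=L\Lambda^2e^{-\Lambda}=o(L)$, while $\Delta(L)$ and $u$ are $o(W)$. If $\log n\sim L$, then $r_n\leq K\sigma$ for large $L$. It is therefore enough to find $n=n(L)$, with $\log n\sim L$, such that $G(\Pn,K\sigma)$ is disconnected w.h.p.

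We follow the approach of the sample to many separate targets. By (\ref{eq:RV}), there are points $z_1,\dots,z_N$ of height $L$ such that the balls $B(z_i,\sigma W)$ are disjoint and
$$N\gtrsim(L/W)^{d-1}=\Lambda^{-2(d-1)}e^{(d-1)\Lambda}.$$
By (\ref{eq:local}) and the definition of $\Q(\Delta)$, uniformly in $i$,
$$\nu(B(z_i,\sigma W))\leq\sigma^de^{-L+W+o(W)},\qquad \nu(B(z_i,\sigma))\geq\sigma^de^{-L-o(W)}.$$
Denote these two bounds by $e^{-t_0}$ and $e^{-t_1}$. Then $t_1-t_0\sim W$, and $t_0\sim t_1\sim L$ because $\log\sigma=O(\log L)$. Define
$$g_i(t):=\max\{s\in[0,W]:\nu(B(z_i,\sigma s))\leq e^{-t}\},\qquad B_i(t):=B(z_i,\sigma g_i(t)).$$
The function $g_i$ is non-increasing. It equals $W$ for $t\leq t_0$ and is at most $1$ for $t\geq t_1$. Also $\nu(B_i(t))\leq e^{-t}$, with equality when $g_i(t)<W$.

\emph{Case 1: $g_i(t)-g_i(t+1)>\Lambda^3$ for some $i$ and $t$.} Then $t\in[t_0-1,t_1]$. Take $n=\lceil\Lambda e^t\rceil$. The ball $B_i(t+1)$ has mass $e^{-t-1}$, so it contains a vertex w.h.p. So does the complement of $B_i(t)$. A path between these two sets has at least $\Lambda^3/K$ vertices in $B_i(t)$, whereas the expected number of vertices in $B_i(t)$ is at most $2\Lambda$. By Markov's inequality, such a path exists with probability at most $2K/\Lambda^2=o(1)$.

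\emph{Case 2: there are no such $i$ and $t$.} Then $g_i(t)-g_i(t+u)\leq(u+1)\Lambda^3$ for all $i$ and $t$. The interval $J:=[t_0-u,t_1]$ has length $|J|\sim W$, and
$$\int_J\big(g_i(t)-g_i(t+u)\big)dt=\int_{t_0-u}^{t_0}g_i-\int_{t_1}^{t_1+u}g_i\geq u(W-1).$$
Hence the set $J_i:=\{t\in J:g_i(t)-g_i(t+u)\geq K\}$ satisfies
$$(u+1)\Lambda^3|J_i|\geq u(W-1)-K|J|\gtrsim u|J|.$$
By averaging, some $t\in J$ belongs to $J_i$ for at least $cN\Lambda^{-3}$ indices $i$, where $c>0$ does not depend on $L$. Take $n=\lceil e^t\rceil$. For each of these indices, apply Lemma~\ref{lem:gap} to $B_i(t+u)\subset B_i(t)$. The resulting events are independent, since the balls $B_i(t)$ are disjoint. Their probabilities sum to at least
$$cN\Lambda^{-3}e^{-u-2}\gtrsim\Lambda^{-2d-1}e^{\eps(d-1)\Lambda/4}\longrightarrow\infty.$$
So there is an isolated vertex w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(ii)]
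Let $q$ be proportional to the function equal to $e^{-\Psi+\Delta(\Psi)}$ on the shells $S_k:=\{2^k\leq\Psi\leq2^k+1\}$, $k\geq1$, and to $e^{-\Psi-\Delta(\Psi)}$ elsewhere. Write $L=2^k$, $\sigma=\sigma(L)$ and $H=H(L)$, and note that $H\to\infty$ and $H=o(L)$. By (\ref{eq:polar}),
$$\nu(S_k)=\sigma^dL^{d-1}e^{-L+\Delta(L)+o(H)}.$$
Put $m:=\min(H,L/H)^{1/2}$, $n:=\lceil m/\nu(S_k)\rceil$ and $r:=(1-\eps/2)H\sigma$. Then $\log n\sim L$, so $r_n\leq r$ for large $k$.

Let $x\in S_k$. By radial symmetry, $n\nu(B(x,r)\cap S_k)\lesssim m(H/L)^{d-1}=o(1)$. The ball $B(x,r)$ meets no other shell, and (\ref{eq:local}) gives
$$n\nu(B(x,r)\setminus S_k)\leq n\sigma^de^{-L+(1-\eps/2)H-\Delta(L)+o(H)}=e^{-\eps H/2+o(H)}=o(1).$$
Thus $I(n,r)\geq(1-o(1))m\to\infty$, and Lemma~\ref{lem:isolated} applies.
\end{proof}

\subsection{Quasi-concave and radial densities}

Steiner's formula and the monotonicity of intrinsic volumes (\cite{Schneider}) show that a convex set $C$ contained in a ball of radius $a$ satisfies
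\begin{equation}\label{eq:steiner}
|C+B(0,r)|-|C|\leq\omega_d\big((a+r)^d-a^d\big).
\end{equation}
Also, for any density, a point $x$ outside $\{q>\lambda\}+B(0,r)$ has $\nu(B(x,r))\leq\lambda\omega_dr^d$. Hence, for all $\lambda,\lambda'>0$,
\begin{equation}\label{eq:levels}
I(n,r)\geq n\lambda'e^{-n\lambda\omega_dr^d}\,\big|\{q>\lambda'\}\setminus\big(\{q>\lambda\}+B(0,r)\big)\big|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The convex set $C_t:=\{q>e^{-t}\}$ lies between two centred balls of radii $(1\pm o(1))R(t)$. Fix a small $\eta>0$, let $L$ be large, and put
$$r:=(1-\eps/2)(d-1)\sigma(L)\log L,\qquad u:=(1-\eps/4)(d-1)\log L,$$
and $S:=d\omega_dR(L)^{d-1}$. By (\ref{eq:RV}),
$$|C_{(1+\eta)L}|-|C_L|=(1+O(\eta))\,S\sigma(L)\,\eta L.$$
Dividing $[L,(1+\eta)L]$ into steps of length $u$, we find $t$ in this interval with $|C_{t+u}|-|C_t|\geq(1-O(\eta))S\sigma(L)u$. On the other hand, (\ref{eq:steiner}) gives $|C_t+B(0,r)|-|C_t|\leq(1+O(\eta))Sr$. If $\eta$ is small in terms of $\eps$, it follows that $|C_{t+u}\setminus(C_t+B(0,r))|\gtrsim Sr$.

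Take $n=\lceil e^tr^{-d}\rceil$. Then $\log n=(1+O(\eta))L$, so $r_n\leq r$ if $\eta$ is small. By (\ref{eq:levels}),
$$I(n,r)\gtrsim e^{-u}Sr^{1-d}\asymp e^{-u}(L/\log L)^{d-1}\longrightarrow\infty.$$
We conclude by Lemma~\ref{lem:isolated}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:series}(ii)]
Suppose that $(r_n)$ connects a density $q$ of unbounded support, and that $\int^\infty r(t)\,dt/\log t<\infty$. Both properties persist if we add $(\log n)^{-2}$ to $r_n$, so we may assume that $r_n\geq(\log n)^{-2}$. Monotonicity and convergence of the integral give $r(t)\leq t^{-1/2}$ for large $t$.

Starting from a large $s_0$, define $s_{i+1}:=s_i+\frac14\log s_i$, $n_i:=\lceil e^{s_i}\rceil$ and $\rho_i:=r_{n_i}$. Since $\rho_{i+1}\lesssim\int_{s_i}^{s_{i+1}}r(t)\,dt/\log t$, we have
\begin{equation}\label{eq:steps}
\sum_i\rho_i<\infty,\qquad\frac{n_i}{n_{i+1}\rho_i}\gtrsim s_i^{1/4}\longrightarrow\infty.
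\end{equation}
By Lemma~\ref{lem:isolated}, the numbers $I(n_i,\rho_i)$ are bounded.

\emph{Radial densities.} Choose $a_i$ with $\nu(|x|>a_i)=1/(n_i\rho_i^{d-1})$. These masses tend to $0$, so $a_i\to\infty$. Suppose that $i$ is large and $a_{i+1}\geq a_i+\rho_i$. If $|x|>a_{i+1}$, then $B(x,\rho_i)$ lies outside $B(0,a_i)$ and inside a cone of solid angle $O(\rho_i^{d-1})$. Thus $n_i\nu(B(x,\rho_i))=O(1)$, and
$$I(n_i,\rho_i)\gtrsim\frac{n_i}{n_{i+1}\rho_{i+1}^{d-1}}\geq\frac{n_i}{n_{i+1}\rho_i}.$$
By (\ref{eq:steps}), this happens for finitely many $i$ only. Then $(a_i)$ is bounded, a contradiction.

\emph{Quasi-concave densities.} Let $\lambda_i:=1/(n_i\rho_i^d)$, which tends to $0$, and let $C_i:=\{q>\lambda_i\}$. By (\ref{eq:levels}),
$$I(n_i,\rho_i)\geq e^{-\omega_d}\frac{n_i}{n_{i+1}\rho_i^d}\,\big|C_{i+1}\setminus(C_i+B(0,\rho_i))\big|.$$
By (\ref{eq:steps}), the last volume is at most $\rho_i^{d-1}\leq\rho_i$ for large $i$. Let $U=B(z,1)$ be any unit ball. Applying (\ref{eq:steiner}) to $C_i\cap B(z,2)$, we get $|C_{i+1}\cap U|\leq|C_i\cap U|+O(\rho_i)$, uniformly in $z$. Hence there is a constant $C$ such that, for all large $i$ and all unit balls $U$,
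$$|\{q>0\}\cap U|\leq|C_i\cap U|+C\sum_{j\geq i}\rho_j.$$
The set $\{q>0\}$ is convex, unbounded and of positive volume. Taking midpoints between a ball inside it and its distant points, we see that it contains balls of a fixed radius arbitrarily far away. So the left side exceeds a fixed positive number for arbitrarily distant $U$. But the sum is small for large $i$, and for fixed $i$ the term $|C_i\cap U|$ tends to $0$ as $U$ recedes, because $|C_i|<\infty$. This is a contradiction.
\end{proof}

\section{Connected Regimes}

\subsection{Dense cores}

\begin{lemma}\label{lem:core}
Let $\mathcal C$ be a bounded convex set, and consider a grid of closed cubes of diameter $b<r/2$. Suppose that every cube meeting $\mathcal C$ contains a vertex. Then all vertices at distance less than $r-b$ from $\mathcal C$ lie in one component of $G(\Pn,r)$.
\end{lemma}
\begin{proof}
Vertices in intersecting cubes are adjacent, and the cubes meeting $\mathcal C$ have a connected union. Every point of $\mathcal C$ is within $b$ of a vertex in one of these cubes.
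\end{proof}

We call $\mathcal C$ the \emph{core}, and the component in the lemma the \emph{main component}. We check the hypothesis by a union bound: if each of $N$ cubes has expected count at least $m$, they are all occupied with probability at least $1-Ne^{-m}$.

\begin{proof}[Proof of Theorem~\ref{thm:large}(i)]
Write $H=H(\ell)$, so that $\log\ell\leq H=o(\ell)$, and put
$$s^-:=\ell+d\log\sigma_n-\Delta(\ell)-\eps H/4,\qquad s^+:=s^-+(1+\eps/2)H.$$
Both numbers are $\ell+O(H)$. Uniformly in $s\geq0$,
\begin{equation}\label{eq:Delta}
|\Delta(s)-\Delta(\ell)|=o(H+|s-\ell|).
\end{equation}
Indeed, $\Delta(s)\sim\Delta(\ell)$ if $|s-\ell|\leq\sqrt{H\ell}$. On the rest of $[\ell/2,2\ell]$ we have $\Delta(s)=O(H)=o(|s-\ell|)$, and outside this interval we use $\Delta(t)=o(t)$.

By (\ref{eq:polar}), (\ref{eq:Delta}) and Potter's bound, the expected number of vertices of height above $s^+$ is at most
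$$n\sigma_n^d\ell^{d-1}e^{-s^++\Delta(\ell)+o(H)}=e^{-\eps H/4+o(H)}=o(1).$$
Take the core $\{\Psi\leq s^-\}$ and cubes of side $\sigma_n$. There are $O(\ell^d)$ cubes meeting the core, and $\Psi\leq s^-+O(1)$ on them. By (\ref{eq:Delta}), each has expected count at least
$$n\sigma_n^de^{-s^--\Delta(\ell)-o(H)}=e^{\eps H/4-o(H)}\geq\ell^{\eps/5}.$$
So w.h.p.\ they are all occupied and every vertex is within $R(s^+)-R(s^-)\sim(1+\eps/2)H\sigma_n$ of the core. Lemma~\ref{lem:core} completes the proof.
\end{proof}

\begin{remark}\label{rem:subseq}
Suppose that $\Delta$ has index $\theta>0$. Let $q$ be proportional to the function equal to $e^{-\Psi+\Delta(\Psi)}$ at heights in $\bigcup_k[4^k,2\cdot4^k]$, and to $e^{-\Psi-\Delta(\Psi)}$ elsewhere. For $L=2\cdot4^k$ and $n=\lceil e^L\rceil$, the sample lies in $\{\Psi\leq L\}$ w.h.p., and its intensity there is at least $e^{\Delta(L)/4}$. By Lemma~\ref{lem:core}, any fixed negative power of $\log n$ is a sufficient radius along this subsequence. So the lower limit in Theorem~\ref{thm:small}(i) cannot be replaced by a limit.
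\end{remark}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:series}(ii)]
Put $a:=(A+1)d$ and
$$F(t):=\frac1{10a}\int_0^t\frac{r(2s)}{\log(e+s)}\,ds.$$
This function is concave, increasing and unbounded, and $F(t)\leq t$. So the density $q$ proportional to $\exp(-F^{-1}(|x|))$ is radial, positive and log-concave.

Let $y:=a\log\ell$. The expected number of vertices outside $B(0,F(\ell+y))$ is $O(n\int_{\ell+y}^\infty s^{d-1}e^{-s}ds)=o(1)$. Take the core $B(0,F(\ell-y)-r_n/4)$ and cubes of diameter $r_n/4$. There are $\ell^{O(1)}$ cubes meeting the core, each with expected count $\gtrsim r_n^de^y\geq\ell^d$. Finally,
$$F(\ell+y)-F(\ell-y)\leq\frac{2y\,r_n}{10a\log(\ell-y)}\leq\frac{r_n}4$$
for large $n$. So w.h.p.\ every vertex is within $r_n/2$ of the core, and Lemma~\ref{lem:core} applies.
\end{proof}

\subsection{Densities carried by trees}

A \emph{branch} $e$ is a continuous path $\gamma_e:I_e\to\R^d$ on a compact time interval, together with a \emph{thickness} $b_e>0$. A \emph{tree} is a finite family of branches, arranged as a rooted tree, such that each branch other than the root starts at a time $t$ in the interval of its parent, at the position of its parent at time $t$. A \emph{site} is a pair $(e,t)$ with $t\in I_e$. It has \emph{time} $t$ and \emph{position} $\gamma_e(t)$. By following $e$ backwards, then its parent, and so on, we assign to the site one \emph{ancestor} at each earlier time, back to the start of the root. Different branches may overlap in space.

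Fix a smooth probability density $\beta$ with compact support in $B(0,1)$. To a family of trees we associate the function
\begin{equation}\label{eq:h}
h(x):=\sum_e\int_{I_e}e^{-t}\,b_e^{-d}\beta\Big(\frac{x-\gamma_e(t)}{b_e}\Big)\,dt.
\end{equation}
A Poisson process of intensity $\lambda h$ is obtained in two steps (\cite{LP}). First, sample sites with intensity $\lambda e^{-t}dt$ on each branch. Then give each sampled site a \emph{point}, by adding to its position an independent displacement of length less than $b_e$. A sampled site of time $t$ is a \emph{$u$-orphan} if none of its ancestors with times in $[t-u,t)$ is sampled.

\begin{lemma}\label{lem:orphan}
Let $u>0$. Let $S$ be a measurable set of sites, with at most $N$ sites of any given time, such that every $(e,t)\in S$ has an ancestor at time $t-u$. For every $\lambda$, the expected number of $u$-orphans in $S$ is at most $N/(e^u-1)$.
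\end{lemma}
\begin{proof}
By the Mecke formula, the expectation is at most
$$N\int_{\R}\lambda e^{-t}\exp\big(-\lambda e^{-t}(e^u-1)\big)\,dt=\frac N{e^u-1}.\qedhere$$
\end{proof}

Both constructions below use the same geometric object. Subdivide the cube $z+[-w,w]^d$ dyadically, so that at step $j$ there are $2^{dj}$ cubes. The \emph{bush} of this cube has $2^{dj}$ branches at \emph{level} $j\geq1$. They run straight from the centre of each cube of step $j-1$ to the centres of its $2^d$ subcubes, and have length $\sqrt d\,w2^{-j}$. Every point of the cube is within the same distance $\sqrt d\,w2^{-j}$ of the end of a branch of level $j$. The number of levels and the timing will be specified in each case.

\subsection{Prescribed tails}

Fix a smooth function $q_0$ with $e^{-\Psi}\leq q_0\leq2e^{-\Psi}$. It exists because the continuous function $\Psi$ can be uniformly approximated by smooth ones.

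\begin{prop}\label{prop:forest}
Let $\Delta$ be a tolerance of index $\theta>0$, or let $\Delta(t)=1+\eta t$ with $\eta\in(0,1)$. There are a smooth $q\in\Q(\Delta)$ and a constant $\kappa_0\geq1$, with $\kappa_0=1$ in the first case, such that $r_n=\kappa u_n\sigma_n$ connects $q$ whenever $\kappa>\kappa_0$ and
$$u_n-(d-1)\Lambda(\log n)\longrightarrow\infty.$$
\end{prop}

\begin{proof}
\emph{Step 1: the trees.} For each sufficiently large integer $k$ we build a finite family of trees, called \emph{generation} $k$. Put
$$T_k:=2^k,\qquad D_k:=\Delta(T_k)/50,\qquad b_k:=\sigma(T_k).$$
Then $D_k\leq T_k/50$, and $D_k$ grows faster than any power of $k$. Fix $M\geq1$ such that
$$b_k/M\leq\sigma(s)\leq Mb_k\quad\text{for }s\in[T_k/3,8T_k]$$
and all large $k$, and let $w_k:=D_kb_k/(10\sqrt dM)$. All branches of generation $k$ have thickness $b_k$.

Choose a set of unit vectors such that every unit vector is within $w_k/(2R(7T_k))$ of one of them. By (\ref{eq:RV}), $O((T_k/D_k)^{d-1})$ vectors suffice. For each chosen vector $\xi$ we take a root branch, called a \emph{trunk} and given level $0$:
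$$\gamma(t):=R(\phi_k(t))\,\xi,\qquad\phi_k(t):=t+D_k\Big(\frac t{T_k}-1\Big),\qquad T_k/2\leq t\leq6T_k.$$
Its speed is $(1+D_k/T_k)\sigma(\phi_k(t))\leq2Mb_k$. Its height minus its time increases from $-D_k/2$ to $5D_k$, and is at least $D_k$ from time $2T_k$ onwards. Thus a trunk starts inside the bulk of the sample and later runs ahead of it.

On each trunk, mark the point reached at time $2T_k$, and all later points at successive distances $w_k/2$. Consecutive marks are reached at times differing by $\gtrsim D_k$. When the trunk reaches a mark $z$, it starts the bush of the cube $z+[-w_k,w_k]^d$, with levels $1,\dots,k$. The levels are traversed one after another, level $j$ at constant speed in time $D_k/(8j^2)$. So a bush lasts less than $D_k/4$, and its speed at level $j$ is
\begin{equation}\label{eq:bushspeed}
\frac{8j^22^{-j}}{10}\cdot\frac{b_k}M\leq\frac{b_k}M.
\end{equation}

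We record three properties of generation $k$.
\begin{itemize}
\item[(a)] It has $T_k^{O(1)}$ branches. At any given time it has $O((T_k/D_k)^{d-1}2^{dj})$ sites of level $j$, uniformly in $j$, because only $O(1)$ bushes of each trunk are growing.
\item[(b)] The height varies by at most $D_k/10$ between a mark and any point of its cube, by the choice of $w_k$. Hence, if $x$ is within $b_k$ of the position of a site of time $t$, then $|\Psi(x)-t|\leq6D_k$ and $\Psi(x)\in[T_k/3,7T_k]$.
\item[(c)] Every $x$ with $\Psi(x)\in[3T_k,6T_k]$ lies in the cube of a bush which ends before time $\Psi(x)-D_k/2$.
\end{itemize}
To see (c), choose $\xi$ such that $|x|\xi$ is within $w_k/2$ of $x$. The point $|x|\xi$ lies on the marked part of its trunk, so $x$ is within $w_k$ of a mark. If this mark is reached at time $t$, then $\Psi(x)\geq t+D_k-D_k/10$, and its bush ends before $t+D_k/4$.

\emph{Step 2: the density.} Let $h_k$ be the function (\ref{eq:h}) of generation $k$. By (a) and (b), it vanishes unless $\Psi(x)\in[T_k/3,7T_k]$, and on that set
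$$h_k(x)\leq T_k^{O(1)}e^{-\Psi(x)+6D_k}\leq e^{-\Psi(x)+7D_k}\leq e^{-\Psi(x)+\Delta(\Psi(x))}.$$
The last step uses $\Delta(s)\geq\Delta(T_k)/4$ on $[T_k/3,7T_k]$, which holds for large $k$ since the index of $\Delta$ lies in $(0,1]$. The sum $\sum_kh_k$ is locally finite, with at most five non-zero terms at any point. Hence
$$q:=Z^{-1}\Big(q_0+\sum_kh_k\Big),$$
where $Z$ is the normalizing constant, is a smooth density in $\Q(\Delta)$. We realize $\Pn$ as the union of two independent processes: the \emph{background}, of intensity $nq_0/Z$, and the points of the sites sampled with $\lambda=n/Z$.

\emph{Step 3: the core.} Write $u=u_n$, which tends to infinity. Since $\Lambda(\ell)\leq\log\ell$, we may decrease $u$ and assume that $u\leq d\log\ell$. Let $y:=(\log\ell)^2$ and take the core $\mathcal C:=\{\Psi\leq\ell-y\}$.

Call generation $k$ \emph{current} if $\ell\in[T_k/3,8T_k]$. At most five generations are current. For these we have $k=O(\log\ell)$, $D_k\asymp\Delta(\ell)$, $y=o(D_k)$ and $b_k/M\leq\sigma_n\leq Mb_k$. The following events hold w.h.p.
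\begin{itemize}
\item[(E1)] No background point has height above $\ell+y$, and no sampled site has time above $\ell+y$.
\item[(E2)] In a grid of side $\sigma_n$, every cube meeting $\mathcal C$ contains a background point.
\item[(E3)] In each current generation $k$, every branch of level $k$ which ends before time $\ell-y$ carries a sampled site.
\end{itemize}
Indeed, by (\ref{eq:polar}) and (a), the expected number of exceptions to (E1) is $\ell^{O(1)}e^{-y}=o(1)$. The events (E2) and (E3) concern $\ell^{O(1)}$ Poisson variables, each of mean at least $\ell^{-O(1)}e^y$. Since $r_n/\sigma_n\to\infty$, Lemma~\ref{lem:core} and (E2) place all vertices of $\mathcal C$ in the main component.

\emph{Step 4: the points on the trees.} Call a site of generation $k$ \emph{exposed} if its time is at most $\ell+y$ and the ball of radius $b_k$ around its position is not contained in $\mathcal C$. By (b), an exposed site belongs to a current generation and has time $\ell+O(\Delta(\ell))$.

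An exposed site of level $j$ and time $t$ has an ancestor at time $t-(u+dj)$. For $j\geq1$ this holds because no bush starts before time $2T_k$. For $j=0$, a site with $t\leq T_k/2+u$ and $t\leq\ell+y$ has height at most $\ell+y-D_k/3$, so it is not exposed. By (a) and Lemma~\ref{lem:orphan}, the expected number of exposed sites which are $(u+dj)$-orphans, where $j$ is their level, is
$$\lesssim\sum_{j\geq0}\frac{e^{(d-1)\Lambda(\ell)}2^{dj}}{e^{u+dj}-1}\lesssim e^{(d-1)\Lambda(\ell)-u}=o(1).$$
Assume from now on that there are none, and that (E1)--(E3) hold.

We bound the distance covered by the ancestors of an exposed site of level $j$ during the preceding $u+dj$ units of time. By (\ref{eq:bushspeed}), the speed in a bush is at most $\sigma_n$. The speed on a trunk is at most $2M^2\sigma_n$. If $\Delta(t)=o(t)$, it is $(1+o(1))\sigma_n$ at the times in question, since $D_k/T_k\to0$ and $\phi_k(t)\sim\ell$ there. Set $\kappa_0:=1$ in that case and $\kappa_0:=2M^2$ otherwise.

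For $j\leq1$, the distance is at most $(\kappa_0+o(1))(u+d)\sigma_n$. For $j\geq2$, the ancestors in question lie on levels $j-1$ and $j$, because $u+dj=O(k)$ and each level lasts at least $D_k/(8k^2)$. The speeds there are at most $\sigma_n$ and are also $O(j^22^{-j}\sigma_n)$, so the distance is at most $u\sigma_n+O(\sigma_n)$. In both cases, after allowing for the two displacements, the point of a sampled exposed site is within
$$(\kappa_0+o(1))u\sigma_n+2b_k<r_n$$
of the point of a sampled site of strictly smaller time. By (E1), a sampled site which is not exposed has its point in $\mathcal C$. There are finitely many sampled sites, so induction on time shows that all their points lie in the main component.

\emph{Step 5: the remaining background points.} Let $x\notin\mathcal C$ be a background point. By (E1), $|\Psi(x)-\ell|\leq y$. Choose $k$ with $\Psi(x)\in[3T_k,6T_k]$; this generation is current. By (c), $x$ lies in the cube of a bush which ends before time $\ell+y-D_k/2\leq\ell-y$. By (E3), $x$ is within $2\sqrt d\,w_k2^{-k}+b_k=O(\sigma_n)$ of the point of a sampled site. So $x$ also lies in the main component.
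\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(ii)]
If $\theta>0$, apply Proposition~\ref{prop:forest} with $\kappa=\sqrt{1+\eps}$ and $u_n=\kappa(d-1)\Lambda(\ell)$. If $\theta=0$, then $\Lambda(\ell)\sim\log\ell$. We then take $q$ proportional to $q_0$ and apply Theorem~\ref{thm:large}(i) with the constant tolerance $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nologlog}(i) and (ii)]
For (i), choose a continuous, slowly varying function $f\geq1$ which tends to infinity so slowly that $d\log f(\ell)\leq r_n/\sigma_n$ for large $n$. Then $\Delta(t):=1+t/f(t)$ is a tolerance, and $r_n\geq\frac d{d-1}\tau_n^-$ for large $n$. Theorem~\ref{thm:small}(ii) provides the density.

For (ii), apply Proposition~\ref{prop:forest} with $\Delta(t)=1+\eta t$. Now $\Lambda(\ell)$ is bounded, so we may take $\kappa=2\kappa_0$ and $u_n=r_n/(\kappa\sigma_n)$.
\end{proof}

\subsection{Prescribed radii}

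When the tail is free we need no trunks. We fill the cubes $[-k,k]^d$ one at a time, each with a single bush which grows as slowly as the radii require.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:series}(i)]
\emph{Step 1: the trees.} Put $T_0:=1$. Given $T_{k-1}$, we define tree $k$ and a time $T_k$, omitting the index $k$ from the auxiliary quantities. Let
$$u_j:=k+dj,\qquad a_j:=\sqrt d\,k2^{-j},\qquad t_0:=3T_{k-1}.$$
Since $\int^\infty r=\infty$, we can define $t_1,t_2,\dots$ successively by
$$\int_{t_{j-1}+u_j}^{t_j}r(4s)\,ds=2u_ja_j.$$
Note that $t_j\geq t_0+dj$. There is $J\geq1$ with $a_J\leq r(4t_J)/10$. Otherwise, the monotonicity of $r$ would give
$$\int_{t_1}^\infty r(4s)\,ds\leq\sum_{j\geq2}\big(10u_ja_{j-1}+2u_ja_j\big)<\infty.$$
Fix such a $J$ and put $T_k:=2t_J$. Then $T_k\geq6T_{k-1}$.

The root of tree $k$ rests at the origin during $[t_0,t_0+u_1]$. It is followed by the bush of $[-k,k]^d$, with levels $1,\dots,J$. A branch of level $j$ starts at time $t_{j-1}+u_j$ and moves with speed $r(4s)/(2u_j)$ at time $s$. It therefore arrives at time $t_j$. It then rests until time $t_j+u_{j+1}$. Once all the times have been chosen, we give tree $k$ the thickness $b_k:=r(2T_{k+1})/10$. Its function (\ref{eq:h}), denoted by $h_k$, has integral at most
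\begin{equation}\label{eq:mass}
\sum_{j\geq0}2^{dj}e^{-t_0-dj}\lesssim e^{-3T_{k-1}}.
\end{equation}

\emph{Step 2: the density.} For $k\geq1$, let $\chi_k:\R^d\to[0,1]$ be smooth, equal to $1$ on $[-k,k]^d$, and supported within distance $b_k$ of this cube. Put $\chi_{-1}=\chi_0:=0$ and
$$q:=Z^{-1}\sum_{k\geq1}\big((1-\chi_{k-2})h_k+e^{-T_k}\chi_k\big),$$
where $Z$ normalizes the sum. On a bounded set, all but finitely many terms are the constants $e^{-T_k}$. So $q$ is smooth and positive. We realize the first part of term $k$ by sampling sites of tree $k$ with $\lambda=n/Z$, and deleting each resulting point $x$ independently with probability $\chi_{k-2}(x)$. We call the second part \emph{background $k$}.

\emph{Step 3: the core.} Given $n$, choose $k$ with $2T_{k-1}\leq\ell<2T_k$. Then $k\to\infty$ and $k=O(\log\ell)$. In what follows, $J$, $t_j$, $u_j$ and $a_j$ refer to tree $k$. Since $r_n\geq r(2T_k)$, each of $b_{k-1}$, $b_k$ and $a_J$ is at most $r_n/10$.

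Take the open cube $\mathcal C:=(-(k-1),k-1)^d$ as the core, and tile its closure by $\ell^{O(1)}$ equal cubes of diameter at most $r_n/10$. Background $k-1$ has intensity at least $\sqrt n/Z$ there, so w.h.p.\ all these cubes are occupied. By Lemma~\ref{lem:core}, every vertex at distance less than $0.9r_n$ from $\mathcal C$ is then in the main component. This includes all vertices coming from terms of index less than $k$. By (\ref{eq:mass}) and the growth of $(T_k)$, the terms of index greater than $k$ have total mass $O(e^{-3T_k})=o(1/n)$. So w.h.p.\ they produce no vertex, and it remains to treat term $k$.

\emph{Step 4: tree $k$.} We claim that w.h.p.\ every sampled site of level $j\geq1$ has a sampled ancestor whose position is within $r_n/2$ of its own.

First consider sites of time $t<\ell/2$. All speeds are at most $1$. The expected number of $(r_n/2)$-orphans among these sites is $O(n\exp(-\sqrt n\,r_n/(2Z)))=o(1)$, which proves the claim for them.

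Now consider a site of level $j$ and time $t\geq\ell/2$. Its parent branch rests for $u_j$ units of time before level $j$ starts. So during $[t-u_j,t]$ its ancestors move only on level $j$, and only at times
$$s\geq\max(u_j,t-u_j)\geq t/2\geq\ell/4.$$
At such times the speed is at most $r_n/(2u_j)$, so the distance covered is at most $r_n/2$. By Lemma~\ref{lem:orphan}, the expected number of $u_j$-orphans of level $j$, summed over $j$, is at most $\sum_{j\geq1}2^{dj}/(e^{k+dj}-1)=O(e^{-k})$. This proves the claim.

Thus the point of each sampled site of level $j\geq1$ is within $0.7r_n$ of the point of an earlier sampled site. Points of the root and deleted points lie in $\mathcal C$. By induction on time, every undeleted point of tree $k$ lies in the main component.

\emph{Step 5: background $k$.} If $\ell<3T_k/4$, the expected number of its points is $O(k^de^{-T_k/4})=o(1)$. Otherwise $\ell\geq3t_J/2$. Each of the $2^{dJ}\leq e^{t_J}$ branches of level $J$ then carries, in expectation, $\gtrsim e^{t_J/2}$ sampled sites with times in $[t_J,t_J+1]$. So w.h.p.\ each carries at least one. Every point of background $k$ is then within $a_J+2b_k\leq0.3r_n$ of the point of a sampled site. The latter lies in $\mathcal C$ or in the main component, and in both cases the background point lies in the main component.
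\end{proof}

\section{Conclusion}

The logarithmic decay of a sampling density does not determine the order of its connectivity threshold. Within a tolerance $\Delta$ of a regularly varying radial profile, the smallest and largest thresholds are $\tau_n^-$ and $\tau_n^+$. The factor $\log\log n$ of \cite{source} is forced by convex superlevel sets, and it persists in reduced form under errors of size $\Psi^\theta$ with $\theta<1$. It can be replaced by any divergent sequence when errors $o(\Psi)$ are allowed. Whatever the density, a non-increasing sequence of radii can connect a sample of unbounded support only if $\sum r_n/n=\infty$. Among radii bounded below by a negative power of $\log n$, this condition cannot be improved.

The lower bounds constrain every method, spectral clustering included, which needs the full graph of a single radius to be connected. The constructions establish connectivity only. We have not shown that the graph Laplacians of these densities converge spectrally, or that the associated unions of balls are contractible. It would be interesting to know whether either property can hold at radii $o(\tau_n)$.

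\end{document}
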